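# Size-Free Generalization of Tensor-Based Hypergraph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor-based hypergraph neural networks aggregate by multiplying the representations inside a hyperedge. Products magnify weight perturbations, so they have been regarded as an obstacle to generalization bounds. We ask what they cost in samples, and find that they lower the cost. We study ReLU networks built from the T-MPHN aggregator, without row normalization. If the order $M$ is at least three and there is no self-connection, the sample complexity at margin $\gamma$ is $(\mathcal W/\gamma)^{2+o(1)}$. Here $\mathcal W$ is the a priori bound on the output, computed from spectral norms in all layers except the last hidden one. There is no further dependence on width, depth, input dimension, hyperedge size, degree or number of nodes. The exponent two is optimal, and for $M\ge4$ the overhead is polylogarithmic. For graphs ($M=2$), no finite bound of this kind exists. With self-connections, we prove a Frobenius-norm bound that depends on the hypergraph only through the output scale.

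## 1 Introduction

Hypergraph neural networks (HyperGNNs) learn from relations among groups of objects. Most of them add up the representations in a hyperedge. Tensor-based models such as T-MPHN [2] and THNN [3] multiply them, so that a message expresses a joint property of the group.

Wang, Arce and Tong [1] derived PAC-Bayes margin bounds for four families of HyperGNNs. For the additive families, they bound the effect of a weight perturbation layer by layer. For T-MPHN, they use only the fact that normalized rows have unit length, so the product never enters the analysis. They identify the multiplicative propagation of perturbations as the obstacle to treating other tensor-based models [1, Remarks 6 and 7].

The obstacle is real. Take $L$ propagation steps of order $M$ without normalization. Scaling the first layer by $1+t$ then scales the output by $(1+t)^{(M-1)^L}$. A worst-case perturbation bound must therefore exceed the scale of the output by a factor $(M-1)^L$.

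In this paper, we ask whether this sensitivity has a statistical price: *at a given normalized margin, does multiplying over a hyperedge make learning harder than passing a message along an edge?* It makes learning easier. Our contributions are as follows.

- For $M\ge3$, we prove a margin bound with the optimal exponent that is free of every size parameter of the network and of the hypergraph (Theorems 1 and 2).
- We show that the same statement fails for $M=2$, so the threshold lies exactly between graphs and hypergraphs (Theorem 3).
- We prove a contraction inequality for products of ReLUs whose constant does not depend on the number of factors. It also removes the factor $(M-1)^L$ for networks with self-connections (Theorem 4).

**Organization.** Sec 2 reviews related works and Sec 3 fixes the setting. Sec 4 presents the results, which are all theoretical. The complete proofs are in the appendix.

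## 2 Related Works

**Generalization of GNNs and HyperGNNs.** The bounds of [1] extend the perturbation analysis of feedforward networks [4] and GNNs [5]. For additive aggregators, they involve the hypergraph statistics, the width, the depth and the Frobenius norms of all layers.

**Size-independent bounds.** For ReLU networks, width-free bounds are known under Frobenius constraints [6, 7, 8, 9]. Magen and Shamir [10] constrain the Frobenius norm of the first layer only, at an exponential cost in samples. Vardi, Shamir and Srebro [11] show that spectral norms alone are insufficient, already with one hidden ReLU layer.

**Polynomial networks.** The closest result is also from [11, Sec 4.1]: spectral norms suffice at every depth for the activation $z^k$. That proof writes the network as a linear function of a tensor power of its input. Bounds for other polynomial networks appear in [12, 13]. The tensor representation is lost once the factors pass through a ReLU, and a product of ReLUs at different nodes is not even differentiable.

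**Borrowed ideas.** We use the tensor representation of [11, 12], the peeling of [6], the layerwise covering of [14] and the localized chaining of [15]. The idea that a deep network with a large normalized output must contain nearly trivial layers comes from [7].

## 3 Preliminaries

### 3.1 Hypergraphs

An input $A$ is a hypergraph on $N$ nodes with features $X_v\in\mathbb R^d$ satisfying $\|X_v\|_2\le B$. Hyperedges have at most $M$ nodes. The order $M\ge2$ is common to all inputs, and we put $k=M-1$. We place no restriction on $N$, on the degree $D$, or on the number $R$ of hyperedges at a node. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\sigma$ for the ReLU and $\odot$ for the entrywise product.

For a node $v$, choose a hyperedge $e\ni v$ uniformly. Then choose uniformly a sequence $(u_1,\dots,u_k)$ with $\{v,u_1,\dots,u_k\}=e$ as sets. Let $\mathbb E_v$ denote the resulting average. The adjacency value $a_e$ of [1, 2] is the reciprocal of the number of such sequences. Hence the T-MPHN message formed from representations $x^{(l)}$ is
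$$\mu_v^{(l)}=\mathbb E_v\big[x^{(l)}_{u_1}\odot\cdots\odot x^{(l)}_{u_k}\big].$$
An isolated node receives the message zero. Formally, it draws $k$ copies of an isolated dummy node with zero feature.

### 3.2 Hypergraph classification

A classifier $f$ maps inputs to $\mathbb R^C$. Its margin on $(A,y)$ is $f(A)[y]-\max_{j\ne y}f(A)[j]$. The true error $\mathcal L_{\mathcal D}(f)$ is the probability under $\mathcal D$ that the margin is at most $0$. For an i.i.d. sample $S$ of size $m\ge3$, the loss $\mathcal L_{S,\gamma}(f)$ is the fraction of $S$ with margin at most $\gamma$.

For a real-valued class $\mathcal F$ and independent uniform signs $\epsilon_i$, let
$$\mathfrak R_m(\mathcal F)=\sup_{a_1,\dots,a_m}\ \frac1m\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^m\epsilon_if(a_i).$$
All constants hidden in $O(\cdot)$ are absolute.

## 4 Generalization performance of tensor-based HyperGNNs

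### 4.1 The analytical framework

We work with Rademacher complexity. Removing the ReLUs from a product one at a time would incur a loss that grows with the number of factors. The following lemma removes them all at once.

**Lemma 1.** *Let $U$ be finite, and let $z_{iu}(\theta)\in[-1,1]$ for $i\le m$, $u\in U$ and $\theta$ in an arbitrary set. Write $\mathsf R(a)=\big(\mathbb E\sup_\theta|\sum_i\epsilon_ia_i(\theta)|^2\big)^{1/2}$. Then*
$$\mathsf R\Big(\prod_{u\in U}\sigma(z_{iu})\Big)\le2\max_{J\subseteq U}\mathsf R\Big(\prod_{u\in J}z_{iu}\Big).$$

The second ingredient separates hypergraphs from graphs. For $k\ge2$, Cauchy–Schwarz shows that a product of $k$ nonnegative vectors from the Euclidean unit ball lies in
$$\Delta=\{\mu\ge0:\|\mu\|_1\le1\}.$$
We measure the perturbation of a message relative to its *deficit* $V(\mu)=1-\|\mu\|_2$. In this relative sense, products do not amplify perturbations. The principle is analogous to the Schwarz–Pick lemma.

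### 4.2 Product networks

A *product network* with $L\ge1$ propagation steps and arbitrary widths computes
$$x_v^{(0)}=\sigma(W^{(0)}X_v),\qquad x_v^{(l)}=\sigma(W^{(l)}\mu_v^{(l-1)}),\qquad f_{\mathbf w}(A)=W^{(L+1)}\frac1N\sum_vx_v^{(L)}.$$
This is T-MPHN without row normalization and without the self-connection. Define
$$\Phi_0=B\|W^{(0)}\|,\qquad\Phi_l=\|W^{(l)}\|\,\Phi_{l-1}^k,\qquad\mathcal W=\|W^{(L+1)}\|\,\|W^{(L)}\|_F\,\Phi_{L-1}^k.$$
Then $\|x_v^{(l)}\|_2\le\Phi_l$ and $\|f_{\mathbf w}(A)\|_2\le\mathcal W$.

By homogeneity, the analysis reduces to *unit networks*. These have $B=1$, all spectral norms at most $1$, and a matrix $W^{(L)}$ consisting of a single row $w$. The output of a unit network on $(A,v)$ is $\langle w,\mu_v^{(L-1)}\rangle$. Let $\mathcal Z_{L,M}$ be the class of these outputs.

The *importances* of the neurons of a unit network are defined from the top down:
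$$I^{(L)}=1,\qquad \big(I_j^{(l)}\big)^2=\sum_i\big(I_i^{(l+1)}W_{ij}^{(l+1)}\big)^2 .$$
Every row has norm at most $1$, so $\sum_j(I_j^{(l)})^2\le1$ in every layer. A dot denotes a derivative with respect to a path parameter $\lambda$.

**Lemma 2.** *Let $M\ge3$. In a unit network, replace the messages of a layer $l<L$ by paths $\mu_v(\lambda)\in\Delta$, and evaluate the later layers as usual. Suppose that, at some $\lambda$,*
$$\sum_jI_j^{(l)}|\dot\mu_{vj}|\le a\,V(\mu_v)\quad\text{for every }v.$$
*Then the derivative of the output has absolute value at most $a$.*

For $\|W\|\le1$, let $W^\circ$ keep the entries larger than $1/\sqrt2$ and set the others to zero. It has at most one nonzero entry in each row and column, so $\|W^\circ\|\le1$.

**Lemma 3.** *There is an absolute constant $c>0$ with the following property. For $M\ge3$ and $1\le l<L$, replacing $W^{(l)}$ by $(W^{(l)})^\circ$ changes the output of a unit network by $O(k^{-c(L-l)})$ on every input.*

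These lemmas lead to the main result.

**Theorem 1.** *For all $L\ge1$ and $M\ge3$, and in every input dimension, $\mathfrak R_m(\mathcal Z_{L,M})\le\Lambda_M(m)/\sqrt m$, where*
$$\Lambda_M(m)=O(\log^6m)\ \text{ for }M\ge4,\qquad\Lambda_3(m)=\exp O\big(\sqrt{\log m\,\log\log m}\big).$$

*Proof sketch.* By Lemma 3, all but the top $O(\log m)$ layers collapse into long products of ReLUs, which Lemma 1 controls. In the remaining layers, we describe neuron $j$ to relative accuracy $\tau/I_j$. This takes about $I_j^2/\tau^2$ bits, so a layer of any width takes about $1/\tau^2$ bits. Lemma 2 bounds the resulting error by about $\tau$ per layer. For $M=3$, the small coordinates of a product cannot be rounded in this way. We leave them unrounded and show that their influence on one another decays quickly across layers. The full proof is in Appendices C.4–C.6. ∎

**Theorem 2.** *Let $M\ge3$ and $\gamma,\delta>0$. With probability at least $1-\delta$, every product network with $L$ steps satisfies*
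$$\mathcal L_{\mathcal D}(f_{\mathbf w})\le\mathcal L_{S,\gamma}(f_{\mathbf w})+O\left(\frac{C\,\mathcal W\,\Lambda_M(m)}{\gamma\sqrt m}+\sqrt{\frac{\log((\log m)/\delta)}{m}}\right).$$

Both the exponent and the condition $M\ge3$ are sharp.

**Theorem 3.** *Let $L\ge1$, and let $n$ be a power of two. For every $M\ge2$, there are $n$ inputs on which each binary labeling is realized by a product network with $\mathcal W=1$ and margin at least $1/\sqrt{2n}$. For $M=2$, the margin can be taken to be $1/\sqrt8$.*

*Proof.* Input $i$ is a single hyperedge with $M$ nodes, each carrying the basis vector $e_i\in\mathbb R^n$. All matrices not specified below are identities.

For the first claim, let $w_i=\pm n^{-1/2}$ according to the label, and give $W^{(L)}$ the two rows $\pm w/\sqrt2$.

The second claim uses the mechanism of [11]. Let $H$ be an $n\times n$ Sylvester–Hadamard matrix, and let $D_1,D_2$ be the diagonal indicators of the two classes. Form $W^{(0)}$ by stacking $HD_1/\sqrt n$ on $HD_2/\sqrt n$. Its columns are orthonormal. Let the two rows of $W^{(L)}$ be the indicators of the two blocks, divided by $\sqrt{2n}$. Each column of $H$ has at least $n/2$ positive entries. Hence the correct class scores at least $1/\sqrt8$, and the other class scores $0$. ∎

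Under the uniform distribution on these inputs with random labels, any learner given $n/2$ examples has expected error at least $1/4$. Thus $\Omega(\mathcal W^2/\gamma^2)$ examples are always necessary. For $M=2$, no number depending only on $\mathcal W/\gamma$ suffices.

**Remark 1.** The Frobenius norm of $W^{(L)}$ cannot be replaced by its spectral norm. No product follows this layer, so the Hadamard construction can be placed in $W^{(L)}$ and $W^{(L+1)}$.

**Remark 2.** On a single hyperedge with equal features, a unit network is a feedforward network with activation $\sigma(z)^k$. Theorem 1 therefore extends the bound of [11] for $z^k$ to rectified powers, uniformly in the depth and in $k\ge2$, at the cost of the factor $\Lambda_M(m)$.

### 4.3 Networks with self-connections

We now restore the concatenation of T-MPHN:
$$x_v^{(l)}=\sigma\big(W^{(l)}[x_v^{(l-1)};\mu_v^{(l-1)}]\big).$$
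Such a network can ignore its messages and act as an ordinary ReLU network, so spectral norms no longer suffice. Fix positive bounds $\|W^{(l)}\|_F\le b_l$, and put
$$F_0=Bb_0,\qquad F_l=b_l\big(F_{l-1}^2+F_{l-1}^{2k}\big)^{1/2}.$$
The a priori bound on the output is now $b_{L+1}F_L$.

**Theorem 4.** *For every $M\ge2$, the output coordinates of these networks satisfy $\mathfrak R_m\le2^{L+1}b_{L+1}F_L/\sqrt m$.*

*Proof sketch.* We peel layers from arbitrary products of neurons. Each layer replaces one product by a longer one, and Lemma 1 charges a factor $2$ whatever the length. ∎

### 4.4 Discussion

The table gives the complexity relative to the output scale.

| Model | Norms of inner layers | $\mathfrak R_m$ / output scale |
|---|---|---|
| Product network, $M=2$ | spectral | $\Omega(1)$ |
| Product network, $M=3$ | spectral | $m^{-1/2+o(1)}$ |
| Product network, $M\ge4$ | spectral | $O(m^{-1/2}\log^6m)$ |
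| With self-connections, any $M$ | Frobenius | $O(2^Lm^{-1/2})$ |

The output scale itself depends on $M$ and $L$ through the powers of the norms. As in [11], homogeneity forces this. Our results show that, for product networks with $M\ge3$, nothing else depends on them. We do not claim that trained networks have large normalized margins. Indeed, Lemma 3 shows that a large normalized margin is a strong constraint on the early layers.

## 5 Conclusion and Further Discussions

For ReLU networks built from the T-MPHN aggregator, a size-free spectral margin bound exists exactly when $M\ge3$. In that case, the sample complexity has the same exponent as for linear classifiers.

**Row normalization.** Our theorems do not cover the normalized model of [1, Theorem 4], and they do not use that result. The normalized model is invariant under rescaling its propagation matrices, so their norms play a different role there.

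**Future works.** We do not know whether $\Lambda_M$ can be replaced by a constant, or whether the factor $2^L$ in Theorem 4 is needed.

# Appendix

## A Notations and Definitions

The proofs use only that $\mathbb E_v$ is an average over $k$-tuples that does not depend on the weights. Every path we use is continuous and piecewise polynomial. Statements about derivatives are meant outside a finite set of $\lambda$.

For $r\in[0,1]^k$, let
$$q(r)=\sum_t(1-r_t)\prod_{s\ne t}r_s.$$
For a tuple of nonnegative vectors $x_1,\dots,x_k$ in the unit ball, write $p=x_1\odot\cdots\odot x_k$ and $q_j=q(x_{1j},\dots,x_{kj})$.

The deficit $V$ is concave. So if a seminorm of $\dot p$ is at most $aV(p)$ for every tuple, the same seminorm of $\dot\mu$ is at most $aV(\mu)$. We use this without further comment.

**Lemma 4.**

*(a) For $r\in[0,1]^k$, we have $q(r)\le\sum_t(1-r_t)\prod_{s\ne t}\sqrt{r_s}\le1-\prod_tr_t$.*

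*(b) For $\mu\in\Delta$, we have $1-\|\mu\|_\infty\le2V(\mu)$. If $\|w\|_2\le1$ and $b=\sqrt{1-w_i^2}$, then $1-\langle w,\mu\rangle\ge(1-b)(1-\mu_i)$.*

*(c) If $k\ge3$ and $\max_tx_{tj}\le s_j\le1$ for all $j$, then*
$$\sum_jq_j\le8V(p),\qquad\sum_j\sqrt{1-s_j}\,q_j\le26\,V(p)/\sqrt k .$$

*Proof.* (a) The quantity $1-\prod_t r_t$ equals both $\sum_t(1-r_t)\prod_{s<t}r_s$ and $\sum_t(1-r_t)\prod_{s>t}r_s$. Average the two expressions and apply AM–GM.

(b) Use $\|\mu\|_2^2\le\|\mu\|_\infty$ and $\langle w,\mu\rangle\le\mu_i+b(1-\mu_i)$.

(c) Put $g_j=\frac1k\sum_tx_{tj}^2$ and $\beta=\lfloor(k-3)/2\rfloor$. The number $q_j$ is the probability of exactly one failure in independent trials with success probabilities $x_{tj}$. Choose a uniformly random triple of trials, and two disjoint sets of $\beta$ other trials. If only one trial fails, then two trials of the triple succeed and one of the two sets succeeds entirely. Using $ab+bc+ca\le a^2+b^2+c^2$, we obtain
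$$q_j\le3g_j\min(1,2s_j^\beta).$$
Let $i$ maximize $p_i$. Then $g_i\ge p_i^{2/k}\ge p_i$, so $\sum_{j\ne i}g_j\le1-p_i\le2V(p)$. By (a), $q_i\le s_i^{(k-1)/2}(1-p_i)$. This gives the first bound. For the second, use in addition $\sqrt{1-s}\,s^a\le(2a+1)^{-1/2}$ and $2\beta+1\ge k/4$. ∎

## B Standard Tools

A class has *rate* $\rho$ if $\mathbb E\sup_f\sum_{i\le n}\epsilon_if(a_i)\le\rho\sqrt n$ for all $n$ and all distinct points $a_1,\dots,a_n$.

**(T1) Contraction** [16, proof of Theorem 4.12]. If $G$ is convex and nondecreasing, and $\phi$ is 1-Lipschitz with $\phi(0)=0$, then for every bounded $T\subset\mathbb R^n$,
$$\mathbb E\,G\Big(\sup_{t\in T}\sum_i\epsilon_i\phi(t_i)\Big)\le\mathbb E\,G\Big(\sup_{t\in T}\sum_i\epsilon_it_i\Big).$$

**(T2) Covering.** Consider a class on $P$ points that has rate $\rho\ge1$ and is bounded by an absolute constant. For $0<t\le1$, it can be partitioned into $\exp O(\rho^2t^{-2}\log^2(2P/t))$ cells of sup-norm diameter at most $t$. This follows from [17, Theorem 12.8], because shattering $n$ points with margin $t$ forces $nt\le\rho\sqrt n$.

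**(T3) Dudley's bound** (see [14, 15]). Suppose a $[-1,1]$-valued class has sup-norm covering numbers at most $\exp(\Gamma^2/t^2)$ on a sample of size $m$, for $m^{-1/2}\le t\le1$, where $\Gamma\ge1$. Then its normalized Rademacher average on that sample is $O(\Gamma\log m/\sqrt m)$.

**(T4) Margin bound** [18, Theorem 9.2]. Fix $\gamma>0$, and suppose all output coordinates of a family of classifiers lie in $\mathcal F$. With probability at least $1-\delta$, every member satisfies
$$\mathcal L_{\mathcal D}\le\mathcal L_{S,\gamma}+4C\,\mathfrak R_m(\mathcal F)/\gamma+\sqrt{\log(1/\delta)/(2m)}.$$

## C Proofs

### C.1 Proof of Lemma 1

Adjoin a sign $s\in\{\pm1\}$ to $\theta$, and suppress the index $i$. Put $P=\prod_{u\in U}z_u$ and $Q_J=s\prod_{u\in J}z_u$, so that $|P|\le|Q_J|$. Expand $\sigma(z)=(z+|z|)/2$ in every factor. For a uniformly random $J\subseteq U$, this gives
$$s\prod_u\sigma(z_u)=\mathbb E_J\Big[Q_J\prod_{u\notin J}|z_u|\Big]=\mathbb E_J\,\frac{\big|Q_J+|P|\big|-\big|Q_J-|P|\big|}2 .$$
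The functional $a\mapsto\|(\sup_{\theta,s}\sum_i\epsilon_ia_i)_+\|_{L^2}$ is subadditive and positively homogeneous. By (T1), it does not increase when $|\cdot|$ or $-|\cdot|$ is applied entrywise. On each of the two terms of the numerator, it is therefore at most $\mathsf R(Q_J)+\mathsf R(P)$. On the left side, it equals $\mathsf R(\prod_u\sigma(z_u))$. ∎

### C.2 Proof of Lemma 2

Let $x_u=\sigma(W^{(l+1)}\mu_u)$ and $r_u=\|\mu_u\|_2\ge\|x_u\|_2$. The triangle inequality over the columns of $W^{(l+1)}$ gives
$$\|I^{(l+1)}\odot W^{(l+1)}\dot\mu_u\|_2\le\sum_jI_j^{(l)}|\dot\mu_{uj}|\le a(1-r_u).$$
If $l+1=L$, this is the claim. Otherwise, the same bound holds for $\|I^{(l+1)}\odot\dot x_u\|_2$. For each tuple, Cauchy–Schwarz and Lemma 4(a) give
$$\sum_jI_j^{(l+1)}|\dot p_j|\le\sum_t\|I^{(l+1)}\odot\dot x_t\|_2\prod_{s\ne t}r_s\le a\Big(1-\prod_tr_t\Big)\le aV(p).$$
The hypothesis thus passes to layer $l+1$, and induction finishes the proof. ∎

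### C.3 Proof of Lemma 3

Write $W=W^{(l)}$, and follow the path $W^\circ+\lambda(W-W^\circ)$ for $\lambda\in[0,1]$. Every network on this path is a unit network. We write $z$ for pre-activations.

We first assign a ceiling $s_j\in[0,1]$ to each neuron from layer $l$ on. In layer $l$, let $s_j=\max_{\mu\in\Delta}(W\mu)_j$. In a later layer $l'$, let
$$s_j=\max\{(W^{(l')}\mu)_j:\ \mu\in\Delta,\ \mu_i\le s_i^k\text{ for all }i\},$$
where the $s_i$ belong to the preceding layer. Then $x_{vj}\le s_j$ along the whole path. Put $d_j=1-s_j$. At a fixed $\lambda$, we track two bounds, required for all $v$ and $j$:
$$|\dot x_{vj}|\le Y\sqrt{d_j}\,(1-x_{vj}),\tag{1}$$
$$\|\dot\mu_v\|_2\le Z\,V(\mu_v).\tag{2}$$
To prove (1), it suffices to prove it with $z$ in place of $x$. By Lemma 4(a), (1) implies
$$|\dot p_j|\le Y\sqrt{d_j}\,q_j\le Y\sqrt{d_j}\,(1-p_j),\qquad|\dot\mu_j|\le Y\sqrt{d_j}\,(1-\mu_j).\tag{3}$$
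The derivative of the output is bounded by the value of $Z$ in layer $L-1$.

**Bound (1) in layer $l$.** Suppose row $j$ has a retained entry $W_{ji}=s_j>1/\sqrt2$. Put $b=\sqrt{1-s_j^2}\le\min(1/\sqrt2,\sqrt{2d_j})$. Lemma 4(b) gives
$$|\dot z_j|\le b(1-\mu_i)\le\frac b{1-b}(1-z_j)\le5\sqrt{d_j}\,(1-z_j).$$
In any other row, $|\dot z_j|\le1$, while $d_j$ and $1-z_j$ are at least $1-1/\sqrt2$. So (1) holds with $Y=7$.

**Propagating (1).** Suppose (1) and (2) hold in some layer. We claim that (1) holds in the next layer with
$$Y'=1.2\,Y/\sqrt k+15Z.\tag{4}$$
Note that $V(\mu)\le1-z_j$. If $d_j>1/200$, the claim follows from $|\dot z_j|\le ZV(\mu)$.

Otherwise, let $w$ be row $j$ and let $w_i\ge s_j$ be its largest entry. Then $b=\sqrt{1-w_i^2}\le\sqrt{2d_j}\le0.1$. Lemma 4(b), applied at the maximizer that defines $s_j$, gives $1-s_i^k\le d_j/0.9\le1/180$. Since $1-s_i^k\ge ks_i^kd_i$, we get $d_i\le d_j/(0.895k)$. By (3) and Lemma 4(b),
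$$|\dot z_j|\le|\dot\mu_i|+b\|\dot\mu\|_2\le\Big(\frac{Y\sqrt{d_i}}{0.9}+Z\sqrt{2d_j}\Big)(1-z_j).$$
This proves (4).

**First case: $k\ge k_0:=400^4$.** By (3) and Lemma 4(c), (1) implies (2) with $Z=26Y/\sqrt k$. Hence $Y'\le400Y/\sqrt k\le k^{-1/4}Y$. In layer $L-1$ we obtain $Z=O(k^{-(L-l)/4})$, as required.

**Second case: $2\le k<k_0$.** We first show that (2) holds in layer $l$ with $Z=56/\sqrt{\lambda(1-\lambda)}$. For $k\ge3$, this follows from (3) and Lemma 4(c).

For $k=2$, let $i$ maximize $p_i$. Then $|\dot p_i|\le14V(p)$ and $1-x_{ti}^2\le4V(p)$ for $t=1,2$. So all other entries of $x_t$ are at most $2\sqrt{V(p)}$. The vector $z_t$ moves along a segment whose endpoints lie in the unit ball, which implies
$$\lambda(1-\lambda)\|\dot z_t\|_2^2\le1-\|z_t\|_2^2\le4V(p).$$
Therefore $\|\dot p\|_2\le\big(14+8/\sqrt{\lambda(1-\lambda)}\big)V(p)$, which suffices.

Now suppose (1) and (2) hold in some layer with $Y=200Z$, as they do in layer $l$. By (4), $Y'\le185Z$. Consider a tuple $x_1,\dots,x_k$ in the next layer. Let $r_t$ be the norm of the message that produces $x_t$, so that $\|x_t\|_2\le r_t$ and $\|\dot x_t\|_2\le Z(1-r_t)$. Write
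$$\dot p=\sum_t\dot x_t\odot g_t,\qquad g_t=\bigodot_{s\ne t}x_s.$$
With $\omega=(3000k_0)^{-2}$, split $g_t=\min(g_t,1-\omega)+(g_t-1+\omega)_+$ entrywise.

- The entries of the first part are at most $\big((1-\omega)\prod_{s\ne t}r_s\big)^{1/2}$. By Lemma 4(a), these parts contribute at most $\sqrt{1-\omega}\,ZV(p)$ to $\|\dot p\|_2$.
- The second part has at most one nonzero entry $j$, of size at most $\omega$, and there $d_j\le\omega$. The other entries of $g_t$, and hence of $p$, are then at most $\sqrt{2\omega}\le1/2$. So $1-x_{tj}\le2(1-\|p\|_\infty)\le4V(p)$. By (1), these parts contribute at most $4k\omega^{3/2}Y'V(p)\le(\omega/4)ZV(p)$.

Thus (1) and (2) hold in the next layer with $Z'=(1-\omega/4)Z$ and with $200Z'$ in place of $Y$. The initial value of $Z$ is integrable in $\lambda$, so the output changes by $O((1-\omega/4)^{L-l})$. Since $k<k_0$, this has the required form. ∎

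### C.4 Proof of Theorem 1: reduction to shallow networks on small trees

We may assume that $m$ is large. Each of the three reductions below changes the normalized Rademacher average by $O(1/m)$.

Suppose each point $v$ of a set carries a fixed distribution on tuples $(X_1,\dots,X_{n_v})$ of vectors in the unit ball, where $n_v$ takes at most three values. The associated *monomial class* consists of the functions
$$v\mapsto a\,\mathbb E\prod_{t\le n_v}\sigma(\langle w,X_t\rangle),\qquad0\le a\le1,\quad\|w\|_2\le1.$$
Every monomial class has rate $4$. To see this, split the points according to $n_v$, and fix the tuples by Jensen's inequality. A product $\prod_{t\in J}\langle w,X_t\rangle$ equals $\langle w^{\otimes J},\bigotimes_{t\in J}X_t\rangle$, so on $n$ points it has $\mathsf R\le\sqrt n$. Lemma 1 gives rate $2$ on each part, and hence rate $2\sqrt3\le4$ overall.

**Depth.** Let $\ell$ be the least positive integer with $k^{-c\ell}\le1/m$, or let $\ell=L$ if that is smaller. Apply Lemma 3 successively to layers $1,\dots,L-\ell$. The total change is $O(1/m)$.

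In these layers, each neuron is now a multiple, with coefficient in $[0,1]$, of one coordinate of the preceding message. By induction, the neurons of layer $L-\ell$ lie in a monomial class whose distributions do not depend on the weights. Renumber the layers so that this is layer $0$ and the output is layer $\ell$.

If $\ell\ge2$, minimality gives $k^\ell\le k^{2(\ell-1)}=m^{O(1)}$. If $\ell=1$ and $k>3$, divide the $k$ positions of a tuple into three fixed nonempty blocks, and regard each block as a single node carrying the product of its vectors. Layer $0$ is still monomial, and now $k=3$. In all cases,
$$k^\ell=m^{O(1)},\qquad\ell=O(\log m).$$

**Shrinking.** Let $\kappa=1/(mk^{\ell+1})$. Multiply the vectors of layer $0$ and the matrices of layers $1,\dots,\ell-1$ by $1-\kappa$. A layer multiplies Euclidean errors by at most $k$, so the output changes by at most $1/m$. Now every hidden neuron is at most $1-\kappa$, whichever messages in $\Delta$ it receives.

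**Sampling.** Unroll each of the $m$ inputs into a tree of depth $\ell$. Give each internal node $T=(mk^\ell)^2$ independently drawn tuples of fresh children, and replace $\mathbb E_v$ by the average over them. The expected Euclidean errors satisfy $e_0=0$ and $e_{l+1}\le ke_l+T^{-1/2}$. So for each network, the expected output error is at most $1/m$.

By Jensen's inequality, it suffices to bound the Rademacher average for each fixed choice of trees. Their total number of nodes $P$ satisfies $\log P=O(\log^2m)$.

We need one more covering notion. An *$\eta$-lower net* for a class is a family of nonnegative functions such that every $f$ in the class has a member $g$ with $0\le f-g\le\eta(1-g)$ pointwise.

**Lemma 5.** *Let $1/(2m)\le\eta\le1$. On at most $P$ points, the members of a monomial class that are bounded by $1-\kappa$ have an $\eta$-lower net of size $\exp O(\eta^{-2}\log^5m)$.*

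*Proof.* The $n$-th powers of a monomial class lie in another monomial class, obtained by concatenating $n$ independent tuples. For each power of two $n\le1/\kappa$, use (T2) to partition the class so that $f^n$ varies by at most $\eta/8$ within each cell. Take the common refinement, and let $g$ be the pointwise infimum of the cell of $f$.

At a given point, choose $n$ with $1/4<n(1-g)\le1/2$, or $n=1$ if $1-g>1/2$. Then $g^{n-1}\ge1/2$, and
$$\frac\eta8\ge f^n-g^n\ge\frac n2(f-g)\ge\frac{f-g}{8(1-g)}.\qquad∎$$

### C.5 Proof of Theorem 1 for $M\ge4$

Fix $\tau\in[1/m,1]$, and order the neurons of each layer by decreasing importance. Call neuron $j$ *active* if $I_j>\tau$. For an active neuron, let $\eta_j$ be the largest power of two not exceeding $\tau/I_j$. Each layer has at most $m^2$ active neurons, and they satisfy $\sum_j\eta_j^{-2}\le4\tau^{-2}$.

**Rounding.** Process layers $0,\dots,\ell-1$ in order. Let $\tilde x$ be the representations in the current layer, computed from the layers already rounded. Replace each active coordinate $\tilde x_j$ by a function $\hat x_j$ from an $\eta_j$-lower net, and set $\hat x_j=0$ for the other coordinates. In both cases,
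$$0\le\hat x_j\le\tilde x_j,\qquad I_j(\tilde x_j-\hat x_j)\le\tau(1-\hat x_j).\tag{5}$$
Form the messages from $\hat x$. The *record* consists of the numbers $\eta_j$ and the functions $\hat x_j$ chosen so far.

**Counting.** Layer $0$ is monomial. In a later layer, the record determines the incoming messages $\hat\mu_v$, so the neurons $\sigma(\langle w,\hat\mu_v\rangle)$ lie in a monomial class with $n_v=1$. Lemma 5 therefore provides nets that depend only on the record.

In each layer, there are $\exp O(\log^2m)$ possible monotone sequences $(\eta_j)$. Given the full record, the output is a linear function of known messages, and (T2) covers it to accuracy $\tau$. In total, there are $\exp O(\tau^{-2}\log^6m)$ outcomes.

**Error.** Consider the effect of rounding one layer, with the later layers evaluated exactly. On the path $x=\hat x+\lambda(\tilde x-\hat x)$, we have $1-x_j\ge(1-\lambda+\lambda\kappa)(1-\hat x_j)$. Hence (5) gives
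$$I_j|\dot x_j|\le\tau_\lambda(1-x_j),\qquad\tau_\lambda=\frac\tau{1-\lambda+\lambda\kappa},\qquad\int_0^1\tau_\lambda\,d\lambda=O(\tau\log m).\tag{6}$$
By Lemma 4(c),
$$\sum_jI_j|\dot p_j|\le\tau_\lambda\sum_jq_j\le8\tau_\lambda V(p).$$
By Lemma 2, the output changes by $O(\tau\log m)$. Summing over the layers gives a total error $O(\tau\log^2m)$.

The covering number at radius $t\ge m^{-1/2}$ is thus $\exp O(t^{-2}\log^{10}m)$. Now (T3) completes the proof. ∎

### C.6 Proof of Theorem 1 for $M=3$

Here $k=2$, and Lemma 4(c) is unavailable. We use a chaining estimate in the style of [15].

**Lemma 6.** *Let $\mathcal F$ be a $[0,1]$-valued class of rate $\rho\ge1$ on at most $P$ points, and let $\mathcal T$ be a set of disjoint pairs of these points. Consider the functions*
$$(v,v')\mapsto\sum_jw_jf_j(v)f_j(v')$$
*on $\mathcal T$, where $\|w\|_2\le1$, $f_j\in\mathcal F$, and $\sum_j(f_j(v)^2+f_j(v')^2)\le E$ on $\mathcal T$. They have rate $O(\rho\sqrt E\log^2P)$.*

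*Proof.* Fix distinct pairs $(v_i,v_i')$, $i\le n$, and put $Q(f)^2=\sum_i(f(v_i)+f(v_i'))^2$. For $1\le s\le\lceil\log_2P\rceil$, use (T2) and common refinements to obtain nested partitions of $\mathcal F$. The $s$-th has diameter $2^{-s}$ and $\exp O(\rho^24^s\log^2P)$ cells. Let $f^{[s]}$ be the infimum of the cell of $f$, and let $f^{[0]}=0$.

The increment vector with entries
$$f^{[s]}(v_i)f^{[s]}(v_i')-f^{[s-1]}(v_i)f^{[s-1]}(v_i')$$
has norm at most $2^{1-s}Q(f)$, and it depends only on the cell of $f$ at level $s$. Let $G_s$ be the largest absolute inner product of $\epsilon$ with a nonzero increment scaled to unit length, or $0$ if there is none. The sub-Gaussian maximal inequality gives $\mathbb EG_s=O(\rho2^s\log P)$.

The remainder after the last level has $\ell_1$ norm at most $\sqrt n\,Q(f)/P\le Q(f)$. Hence, simultaneously for all $f\in\mathcal F$,
$$\Big|\sum_i\epsilon_if(v_i)f(v_i')\Big|\le G\,Q(f),\qquad G=1+\sum_s2^{1-s}G_s,\qquad\mathbb EG=O(\rho\log^2P).$$
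Finally, $\sum_j|w_j|Q(f_j)\le\sqrt{2En}$ by Cauchy–Schwarz. ∎

**Rounding.** Let $\alpha=\exp(-\sqrt{\log m\log\log m})\le1/8$, and define
$$\psi(a)=\max(0,\min(a,2\alpha-a)),\qquad\varphi(a,b)=ab-\psi(a)\psi(b).$$
For $a,b\ge0$, the function $\varphi$ vanishes on $[0,\alpha]^2$ and satisfies $0\le\partial_a\varphi\le2b$ and $0\le\partial_b\varphi\le2a$.

Choose $\hat x$ as in C.5, using the lower nets constructed below. For each pair of children, replace the product by $y+\xi$, where
$$y=\varphi(\hat x_1,\hat x_2),\qquad\xi=\psi(\tilde x_1)\odot\psi(\tilde x_2).$$
The record determines the *large part* $y$, which is supported on the active neurons. It does not determine the *small part* $\xi$. Since $0\le y+\xi\le\tilde x_1\odot\tilde x_2$, all messages remain in $\Delta$.

**Error.** Along the path of (6), put $p=\varphi(x_1,x_2)+\xi$. At $\lambda=1$, this is the exact product. We have $I_j|\dot p_j|\le2\tau_\lambda q_j\le2\tau_\lambda$. Moreover, $\dot p_j=0$ unless $\max(\tilde x_{1j},\tilde x_{2j})>\alpha$, which holds for at most $2\alpha^{-2}$ indices.

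- If $V(p)\ge\alpha^2/4$, then $\sum_jI_j|\dot p_j|\le16\alpha^{-4}\tau_\lambda V(p)$.
- Otherwise, some $i$ has $p_i\ge1-2V(p)$. Both $\tilde x_{ti}$ are at least $p_i$, so $\xi_i=0$ and all other entries of $\tilde x_1,\tilde x_2$ are below $\alpha$. Also $q_i\le1-x_{1i}x_{2i}\le1-p_i$. Hence $\sum_jI_j|\dot p_j|\le4\tau_\lambda V(p)$.

By Lemma 2, the total rounding error is $O(\tau\alpha^{-4}\log^2m)$.

**Small parts have short memory.** Lemma 5 provides the nets for layer $0$. Now fix $l\ge1$ and the record of the layers below $l$, and consider all networks with that record. Let $\kappa'=\kappa/(256m)$, and let $n_0$ be the least integer with $(2\alpha)^{n_0}\le\kappa'$. Then $n_0=O(\sqrt{\log m/\log\log m})$.

Define truncated quantities $\bar x,\bar\xi$ as follows. If $l-1<n_0$, let them equal $\tilde x,\xi$. Otherwise, set the small parts in layer $l-1-n_0$ to zero, and recompute the later representations and small parts while keeping all large parts fixed.

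The initial Euclidean error is at most $\alpha$. Since $\psi$ is 1-Lipschitz and bounded by $\alpha$, each layer multiplies the error by at most $2\alpha$. So $\|\bar x\|_2\le2$ throughout, and in layer $l-1$,
$$\|\bar x-\tilde x\|_2\le\kappa',\qquad\|\bar\xi-\xi\|_2\le\kappa'.\tag{7}$$

The neurons of the first recomputed layer, or of layer $0$ if nothing is truncated, lie in a monomial class. Each further layer multiplies the rate by $O(\log^4m)$. Indeed, $\sigma$ and $\psi$ preserve rates by (T1), and averaging over pairs preserves them by Jensen's inequality. The functions $\langle w,y\rangle$ have rate $1$, and Lemma 6 with $E=8$ handles $\langle w,\bar\xi\rangle$. Consequently, in layer $l-1$, the coordinates of $\psi(\bar x)$ and the functions $\langle w,y+\bar\xi\rangle$ with $\|w\|_2\le1$ have rate
$$\rho=(\log m)^{O(n_0)}=\exp O\big(\sqrt{\log m\log\log m}\big).$$

**Lower nets.** Let $l<\ell$ and $1/(2m)\le\eta\le1$. For a row $w$ of layer $l$, consider the function $\zeta=\langle w,y+\xi\rangle\le1-\kappa$ on pairs. We partition the choices of network and row in two ways.

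First, use (T2) to make $\langle w,y+\bar\xi\rangle$ vary by at most $\eta/64$ within each cell. By (7), $\zeta$ then varies by at most $\eta/32$.

Second, take each power of two $\nu\in[\kappa,1/32]$. Sort the rows according to which active index $i$ of layer $l-1$, if any, has $w_i\ge1-\nu$. For such an $i$, let $w_\perp$ be $w$ with entry $i$ set to zero, so that $\|w_\perp\|_2\le\sqrt{2\nu}$. Let $\mathcal T_{i,\nu}$ be the set of pairs with $y_i\ge1-2\nu$. This set is determined by the record.

On $\mathcal T_{i,\nu}$, we have $\tilde x_{ti}\ge1-2\nu$. Hence $\xi_i=0$ and $\|\psi(\bar x_t)\|_2\le2\sqrt\nu+\kappa'\le3\sqrt\nu$. The other entries of $y$ sum to at most $2\nu$. By Lemma 6, the functions $\langle w_\perp,y+\bar\xi\rangle/\nu$ have rate $O(\rho\log^4m)$ on this set, and they are bounded by $11$.

Partition so that these functions and the number $(1-w_i)/\nu$ each vary by at most $\eta/64$. On $\mathcal T_{i,\nu}$, we have $\zeta=w_iy_i+\langle w_\perp,y+\xi\rangle$. So by (7), $\zeta$ varies there by at most $\eta\nu/2$ within a cell.

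The common refinement of all these partitions has $\exp(\eta^{-2}\rho^2\log^{O(1)}m)$ cells. Let $g$ be the infimum of the cell of $\zeta$. We claim that $\zeta-g\le\eta(1-\zeta)$ at every pair.

- If $1-\zeta>1/32$, the first partition gives the claim.
- Otherwise, choose $\nu$ with $\nu/2<1-\zeta\le\nu$. Since $y+\xi\in\Delta$, some $w_i\ge1-\nu$, and Lemma 4(b) gives $y_i+\xi_i\ge1-2\nu$. This forces $\tilde x_{ti}\ge2\alpha$, so $\xi_i=0$. Thus $i$ is active and the pair lies in $\mathcal T_{i,\nu}$. The second partition gives the claim.

In particular, $0\le\zeta-g\le\eta(1-g)$. Average over the pairs of each node and apply $\sigma$. Both operations preserve this inequality, since $\eta\le1$. This yields the required $\eta$-lower net, which depends only on the record. For the output layer $l=\ell$, the first partition alone gives a cover of accuracy $\tau$.

Counting as in C.5, we obtain $\exp(\tau^{-2}\rho^2\log^{O(1)}m)$ outcomes, with error $O(\tau\alpha^{-4}\log^2m)$. Apply (T3) with $\Gamma=\rho\alpha^{-4}\log^{O(1)}m$. ∎

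### C.7 Proof of Theorem 2

If $\mathcal W\le\gamma/2$, then $\mathcal L_{S,\gamma}=1$ and there is nothing to prove. Otherwise, homogeneity and Cauchy–Schwarz show that each coordinate of $f_{\mathbf w}/\mathcal W$ has the form
$$\sum_jc_j\,\frac1N\sum_v\sigma(z_j(A,v)),\qquad z_j\in\mathcal Z_{L,M},\quad\sum_j|c_j|\le1.$$
By Jensen's inequality over $v$, (T1), and the fact that $0\in\mathcal Z_{L,M}$, these functions have complexity at most $2\mathfrak R_m(\mathcal Z_{L,M})$.

Apply (T4) at the margins $2^{1-i}$ for $0\le i\le\lceil\log_2m\rceil$, and take a union bound. For a given network, use the largest of these margins that does not exceed $\gamma/\mathcal W$. If there is none, the asserted bound exceeds $1$. ∎

### C.8 Proof of Theorem 4

Put $G_0=B$ and $G_l=(F_{l-1}^2+F_{l-1}^{2k})^{1/2}$. For a neuron of layer $l$ with nonzero row $w_j$, let $c_j=G_l\|w_j\|_2$, so that $\sum_jc_j^2\le F_l^2$. Its *normalized pre-activation* $\zeta=z_j/c_j$ takes values in $[-1,1]$.

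We claim that, for every finite set $U$ and all fixed nodes $v_{iu}$,
$$\mathsf R\Big(\prod_{u\in U}\zeta_u(v_{iu})\Big)\le2^l\sqrt m.\tag{8}$$
Here the $\zeta_u$ range independently over the normalized pre-activations of layer $l$ of all admissible networks. For $l=0$, the product is a linear function of norm at most $1$ of the tensor $\bigotimes_u(X_{v_{iu}}/B)$, so (8) holds.

For $l\ge1$, let $\pi=(F_{l-1},F_{l-1}^k)/G_l$. This is a unit vector that does not depend on the weights. Split a row $w$ into its self block and its message block. Let $\beta\in\mathbb R^2$ be the unit vector of their norms divided by $\|w\|_2$. Cauchy–Schwarz gives
$$\zeta=\beta_0\pi_0f_0+\beta_1\pi_1f_1,$$
where $f_0$ and $f_1$ are absolutely convex combinations of the functions $\sigma(\zeta'(v))$ and $\mathbb E_v\prod_t\sigma(\zeta'(u_t))$, respectively, with $\zeta'$ from layer $l-1$.

Expand the product in (8) over the patterns $T\in\{0,1\}^U$. The coefficients $\beta_T=\prod_u\beta_{u,T_u}$ and $\pi_T=\prod_u\pi_{T_u}$ both have squares summing to $1$. By Cauchy–Schwarz, the square of the left side of (8) is at most
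$$\sum_T\pi_T^2\ \mathsf R\Big(\prod_uf_{u,T_u}(v_{iu})\Big)^2.$$
For a fixed $T$, multilinearity removes the absolutely convex combinations, and Jensen's inequality fixes the random tuples. What remains is a product of ReLUs of normalized pre-activations of layer $l-1$, indexed by a set that does not depend on $i$. Lemma 1 and the induction hypothesis bound its $\mathsf R$ by $2^l\sqrt m$. This proves (8).

Finally, an output coordinate is a linear combination of node averages of functions $\sigma(\zeta)$ from layer $L$. The absolute values of its coefficients sum to at most $b_{L+1}F_L$. Jensen's inequality, Lemma 1 with $|U|=1$, and (8) give the theorem. ∎
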